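# 2+p-SAT: Typical Instances Can Be Decided in Linear Time Across the Phase Transition for p < 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random 2+p-SAT was introduced to test the idea that a continuous SAT/UNSAT transition is computationally easy and a discontinuous one is hard. Exponential lower bounds for resolution support the second half of this idea. The first half concerns the critical region, where both answers are likely. We prove that, for every fixed $p<2/5$, a deterministic linear-time algorithm decides satisfiability with error probability tending to zero, uniformly in the number of clauses. Its UNSAT answers come with proofs. Its SAT answers do not come with an assignment. The algorithm rests on a structural theorem: outside an event of arbitrarily small probability, unsatisfiability is caused by the 2-clauses together with a bounded number of 3-clauses, which can be identified from the implication graph. The 2-clauses alone do not suffice. The proof combines a rigorous cavity bound on the backbone with interpolation.

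---

Deciding whether a Boolean formula has a solution is NP-complete, and random formulae are the standard way to ask how hard the problem is typically. A literal is one of $N$ variables or its negation, a $K$-clause is the OR of $K$ literals, and a formula is an AND of clauses. As random clauses are added, the formula passes from satisfiable (SAT) to unsatisfiable (UNSAT). Search programs are slowest near this passage [1].

Monasson, Zecchina, Kirkpatrick, Selman and Troyansky [2] proposed that the nature of the transition governs the height of this peak in cost. They considered formulae with $M=\alpha N$ clauses, a fraction $p$ of length three and the rest of length two. Their order parameter was the backbone, the set of variables that take the same value in all optimal assignments. A replica calculation indicated that it appears continuously for $p$ below a value $p_0\approx0.41$, and discontinuously above. A later variational calculation put $p_0$ at $2/5$ [3]. In experiments at the ratio where half of the formulae are satisfiable, the median cost grew linearly with $N$ for $p<p_0$ and exponentially for larger $p$.

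The exponential side has a rigorous form. Achlioptas, Beame and Molloy [4] proved that, at any fixed $\alpha<1/(1-p)$, with high probability every resolution refutation has size $2^{\Omega(N)}$. The same bound follows for Davis–Putnam search trees. This covers the transition whenever it lies strictly below $1/(1-p)$, which was proved for $p>0.695$ in [5] and for $p>0.501$ in [6].

On the linear side, Achlioptas, Kirousis, Kranakis and Krizanc [5] proved that the threshold is exactly $1/(1-p)$ for $p\le2/5$. This determines the likely answer at every fixed ratio except the threshold itself. It does not treat the critical region, where the experiments were run. Non-rigorous analyses predict polynomial cost there [7] and describe the behaviour of unit propagation [8]. For $p=0$ the critical region is well understood [9,10], and the problem is linear even in the worst case [11]. For $p>0$ we know of no earlier polynomial bound in the critical region.

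We give a linear bound for every $p<2/5$. Section I states the results, Section II proves the structural theorem, and Section III derives its consequences for computational cost.

## I. Mixtures with p < 2/5: Overview of Results

Let $F$ consist of $M_3=\lfloor pM\rfloor$ 3-clauses and $M_2=M-M_3$ 2-clauses. The clauses are independent, each with uniformly chosen distinct variables and uniform signs.

A 2-clause $a\vee b$ gives two arcs, $\bar a\to b$ and $\bar b\to a$, of the *implication graph* on the $2N$ literals. The *depth* of a literal is the supremum of the lengths of directed walks starting from it. It is infinite if the literal can reach a cycle. The depth of a 3-clause is the smallest depth of its three literals. A deep 3-clause is thus one that cannot be satisfied without starting a long chain of implications.

Let $F^{[R]}$ be the subformula consisting of all the 2-clauses and the $R$ deepest 3-clauses. Ties are broken by position in $F$, and all 3-clauses are kept if there are fewer than $R$.

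**Theorem 1.** *For every fixed $p<2/5$,*
$$\lim_{R\to\infty}\ \limsup_{N\to\infty}\ \sup_M\ \Pr\big(F\text{ is UNSAT and }F^{[R]}\text{ is SAT}\big)=0 .$$

The supremum over $M$ includes the whole critical region. There the formula has order $N$ 3-clauses when $p>0$, and all but a bounded number can be discarded.

**Theorem 2.** *There is a deterministic algorithm, using $O(N+M)$ operations on words of $O(\log(N+M))$ bits, that never answers UNSAT on a satisfiable formula and satisfies, for every fixed $p<2/5$,*
$$\sup_M\ \Pr(\text{its answer on }F\text{ is wrong})\longrightarrow0\qquad(N\to\infty).$$

A Davis–Putnam refutation is a search tree that splits on variables and reaches a contradiction by unit propagation at every leaf.

**Corollary 3.** *For every $p<2/5$ and $\delta>0$ there is a constant $H$ with the following property. For all large $N$ and all $M$, with probability at least $1-\delta$, either $F$ is satisfiable or it has a Davis–Putnam refutation with at most $H$ leaves.*

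At the transition, then, the smallest refutation tree typically has a bounded number of leaves for $p<2/5$. By [4,6] it has exponentially many for $p>0.501$.

Since the threshold is that of the 2-clauses, one might expect $R=0$ to suffice. It does not.

**Proposition 4.** *For every fixed $0<p<1$,*
$$\liminf_{N\to\infty}\ \sup_M\ \Pr\big(F\text{ is UNSAT and its 2-clauses are SAT}\big)>0 .$$

We prove Theorem 1 by comparing probabilities. Every solution of $F$ solves its deep subformula, so it is enough to show that the two are satisfiable with nearly the same probability. We compare both with an auxiliary formula in which the 3-clauses are replaced by a bounded number of very wide constraints, called blocks. Passing from blocks to 3-clauses needs a bound on the backbone, and this is the only place where $p<2/5$ is essential. Passing from deep 3-clauses to blocks needs no such bound.

## II. Analysis of the Model in the Critical Region

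We use one result about random 2-SAT, a consequence of the scaling window theorem of Bollobás, Borgs, Chayes, Kim and Wilson [9].

**(W)** *For every $\delta>0$ there is a $\Lambda_0$ such that, for large $N$, a random 2-SAT formula is satisfiable with probability at least $1-\delta$ if it has at most $N-\Lambda_0N^{2/3}$ clauses, and with probability at most $\delta$ if it has at least $N+\Lambda_0N^{2/3}$.*

Sampling clauses with replacement does not affect this, since the expected number of duplicates among $O(N)$ clauses is bounded. We also use an elementary fact.

**(I)** *A satisfiable 2-SAT formula has no solution making all literals of a set $X$ true if and only if there is a walk from $a$ to $\bar b$ for some $a,b\in X$, possibly equal.*

Such a walk is clearly an obstruction. If there is none, the set of literals reachable from $X$ contains no complementary pair, because walks from $a$ to $z$ and from $b$ to $\bar z$ give a walk from $a$ to $\bar b$. Making this set true satisfies every clause it touches, and any solution supplies the remaining values.

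### A. The Poisson ensemble

Fix $\Delta_*<2/3$ and $\Lambda\ge1$. Let $J$ be a sufficiently large constant and put
$$\varepsilon=N^{-1/3},\qquad s=\lfloor N^{1/3}/J\rfloor .$$
Constants written $C$ or $O(\cdot)$ depend only on $\Delta_*$ and $\Lambda$, and in particular not on $J$. We take $N$ large in terms of all fixed parameters. Every estimate is uniform in the clause densities.

A *term* is an AND of $s$ literals, and a *block* is an OR of three terms. In this section all literals in all constraints are independent and uniform, so variables may repeat. We use four kinds of families, each containing a Poisson number of constraints.

| Family | Constraint | Mean number |
|---|---|---|
| $U(u)$ | single literal | $u/\varepsilon$ |
| $A(c)$ | 2-clause | $cN$ |
| $T(\Delta)$ | 3-clause | $\Delta N$ |
| $B(\Delta)$ | block | $\Delta N/s^3$ |

Families in a conjunction are independent. A conjunction of families of kinds $A$, $T$, $B$ is *admissible* if their total densities $c$, $\Delta_1$, $\Delta_2$ satisfy
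$$c\le1+\Lambda\varepsilon,\qquad \Delta_1+\Delta_2\le\Delta_* .$$
We write $\pi[\Psi]$ for the probability that a random formula $\Psi$ is satisfiable.

For a nonempty set $S$ of assignments, let $Q(S)\le1/2$ be the fraction of literals that are false throughout $S$. Then $2Q(S)$ is the fraction of frozen variables. For a satisfiable formula $\Psi$, let $Q(\Psi)$ be the value of $Q$ on its solution set, and let $h(\Psi)$ be the probability that a fresh term makes $\Psi$ unsatisfiable. Set $Q=h=0$ on unsatisfiable formulae.

A disjunction destroys all solutions exactly when each of its parts does. A fresh literal, 2-clause, 3-clause or block therefore turns a formula from SAT to UNSAT with probability $Q$, $Q^2$, $Q^3$ or $h^3$, respectively. Suppose that $\Psi_t$ contains independent Poisson families with means $m_i(t)$, and write $k_i$ for these probabilities. Differentiating the Poisson weights gives
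$$\frac{d}{dt}\pi[\Psi_t]=-\sum_i m_i'(t)\,\mathbb E\,k_i(\Psi_t).\tag{1}$$
This is the basis of the interpolation method for satisfiability [12].

We shall also pin a random number of literals, a device used for other purposes in [13]. Let $\xi$ be exponential with mean one, and let $Y$ be Poisson with mean $m\xi$. Then $Y$ is geometric, with $\Pr(Y=i)=(1+1/m)\Pr(Y=i+1)$. Hence
$$\mathbb E\,\phi(Y+j)\le(1+1/m)^j\,\mathbb E\,\phi(Y)\qquad\text{for every }\phi\ge0 .\tag{2}$$

### B. The backbone

Given a list of constraints, start with all assignments and read the list in order. If some remaining assignment satisfies the next constraint, keep only those that do. Otherwise *reject* the constraint and leave the set unchanged. This is the rule of the random satisfiable process [14].

Call the final set the *greedy set*. It consists of the assignments whose vector of violation indicators is lexicographically smallest. The value of $Q$ never decreases along the list.

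**Proposition 5.** *List the families of an admissible formula in any fixed order, with the constraints of each family in random order. The greedy set $S$ satisfies $\mathbb E\,Q(S)\le C\varepsilon$.*

*Proof.* Append the family $U(\xi)$ to the list, which can only increase $Q$. For $N/2\le n\le N$, let $S_n\subseteq\{0,1\}^n$ be the greedy set of the sublist involving only $x_1,\dots,x_n$. Put $Q_n=Q(S_n)$ and $y_n=\mathbb EQ_n$. We compare $y_{n+1}$ with $y_n$.

The sublist ends with a geometric number of uniform literals, of mean $n\varepsilon^2\ge1/(2\varepsilon)$. Let $Q^{(j)}$ be the value of $Q$ after $j$ further uniform literals have been read, starting from $S_n$. By (2),
$$\mathbb E\,g(Q^{(j)})\le(1+2\varepsilon)^j\,\mathbb E\,g(Q_n)\qquad\text{for every }g\ge0 .\tag{3}$$

*Adding a variable.* Consider the new constraints that involve $x=x_{n+1}$. Outside an event of probability $O(\varepsilon^2)$, none is a single literal and none contains $x$ twice.

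From each new clause containing $x$ once, delete the literal on $x$. From each such block, delete the whole term containing $x$. Call the results *remainders*. They form independent Poisson families of single literals, 2-clauses and ORs of two terms, with means
$$\mu_1\le2c,\qquad\mu_2\le3\Delta_1,\qquad\mu_3\le3\Delta_2/s^2 .$$
Their literals are uniform on $x_1,\dots,x_n$ and independent of $S_n$.

Suppose that some $\sigma\in S_n$ satisfies all remainders. Outside the exceptional event, both extensions of $\sigma$ to $x$ satisfy every new constraint. Both are then lexicographic minimizers for the larger list, so $x$ is not frozen in $S_{n+1}$.

To find such a $\sigma$, feed the literals of the remainders to the greedy rule one at a time, starting from $S_n$. Say that a remainder *fails* if each of its disjuncts contains a rejected literal, and let $Z$ count the failures. If $Z=0$, any assignment left at the end will serve. By symmetry among the variables,
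$$2y_{n+1}=\Pr(x\text{ is frozen})\le\Pr(Z\ge1)+O(\varepsilon^2).\tag{4}$$

*Counting failures.* Let $Z_0$ count the remainders of the first two kinds whose literals are all false throughout $S_n$. These certainly fail. Given $S_n$, the variable $Z_0$ is Poisson with mean $\nu=\mu_1Q_n+\mu_2Q_n^2$. Since $\mathbf 1_{Z\ge1}\le\mathbf 1_{Z_0\ge1}+Z-Z_0$,
$$\Pr(Z\ge1)\le\mathbb E[1-e^{-\nu}]+\mathbb EZ-\mathbb E\nu .\tag{5}$$

Condition on the numbers of remainders, and consider one that is preceded by $j$ literals. If it is a single literal, it fails with probability $\mathbb EQ^{(j)}$. If it is a 2-clause, it fails with probability $\mathbb E(Q^{(j)})^2$, because a rejection leaves the set unchanged. Both quantities are bounded by (3).

If an OR of two terms fails, then either $Q^{(j+2s)}>1/s$, or there are positions $i<i'$, one in each term, that are rejected while $Q\le1/s$. Again using that a rejection changes nothing, each of the $s^2$ pairs has probability
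$$\mathbb E\big[Q^{(i-1)}Q^{(i'-2)};\,Q^{(i'-2)}\le1/s\big]\le\mathbb E\big[(Q^{(i'-2)})^2;\,Q^{(i'-2)}\le1/s\big].$$
By (3), this remainder fails with probability at most
$$(1+2\varepsilon)^{j+2s}\,\mathbb E\min(1,s^2Q_n^2).$$

Now sum over remainders, bounding $j$ by the number of literals in all the other remainders. By the Mecke formula for Poisson processes, this number has the law of the total number $W$ of literals in all remainders. As $s\varepsilon\le1$,
$$\mathbb E(1+2\varepsilon)^W=\exp\Big\{2\varepsilon\mu_1+\mu_2\big[(1+2\varepsilon)^2-1\big]+\mu_3\big[(1+2\varepsilon)^{2s}-1\big]\Big\}=1+O(\varepsilon).$$
Also $(1+2\varepsilon)^{2s}\le e^{4/J}$. It follows that
$$\mathbb EZ-\mathbb E\nu\le O(\varepsilon)\,y_n+3\Delta_2e^{4/J}\,\mathbb E\min(Q_n,1/s)^2 .$$
Combining this with (4), (5) and $c\le1+\Lambda\varepsilon$ gives
$$y_{n+1}\le\mathbb E\,G(Q_n)+O(\varepsilon y_n+\varepsilon^2),\tag{6}$$
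where
$$G(q)=\tfrac12\big(1-e^{-2q-3\Delta_1q^2}\big)+\tfrac32\Delta_2e^{4/J}\min(q,1/s)^2 .$$

*Solving the recursion.* Let $0\le q\le1/2$. The function $g(t)=\frac12(1-e^{-2t})$ is concave, with $g(q+q^2)\le q$ and $g'(q+q^2)\ge e^{-3q}$. Its tangent line at $q+q^2$ therefore gives
$$g\big(q+\tfrac32\Delta_1q^2\big)\le q-\big(1-\tfrac32\Delta_1\big)q^2e^{-3q}.$$
Since $q^2e^{-3q}$ is increasing on $[0,1/2]$, we also have $\min(q,1/s)^2\le e^{3/s}q^2e^{-3q}$. Thus, for large $J$ and $N$,
$$G(q)\le q-\big(1-\tfrac32\Delta_*e^{4/J+3/s}\big)q^2e^{-3q}\le q-\kappa q^2,\qquad\kappa=\tfrac1{10}\big(1-\tfrac32\Delta_*\big)>0 .$$
By Jensen's inequality, (6) becomes
$$y_{n+1}\le y_n-\kappa y_n^2+O(\varepsilon y_n+\varepsilon^2).$$

Choose a constant $C_1$ such that $y_{n+1}\le y_n-\varepsilon^2$ whenever $y_n\ge C_1\varepsilon$. When $y_n<C_1\varepsilon$, we have $y_{n+1}\le2C_1\varepsilon$. Because $y_n\le1/2$ and $N\varepsilon^2\to\infty$, the sequence falls below $C_1\varepsilon$ before $n$ reaches $N$. After that it never exceeds $2C_1\varepsilon$. ∎

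**Lemma 6.** *Let $0<\eta\le1$, and suppose that all formulae mentioned are admissible.*

*(a) Increasing $c$ by at most $\eta\varepsilon$ and $\Delta_1$ by at most $\eta$ lowers the probability of satisfiability by at most $C\eta^{1/4}$.*

*(b) $\displaystyle\int_0^\eta N\,\mathbb E\big[Q(\Psi\wedge T(v))^4\big]\,dv\le C\varepsilon$.*

*Proof.* Put the additional clauses at the end of the list. Until the first rejection, the current set is the solution set, and its value of $Q$ is at most that of the greedy set.

For (a), the greedy set has $Q>L\varepsilon$ with probability at most $C/L$. The expected number of additional clauses rejected while $Q\le L\varepsilon$ is at most
$$\eta\varepsilon N(L\varepsilon)^2+\eta N(L\varepsilon)^3=\eta(L^2+L^3).$$
Take $L=\eta^{-1/4}$.

For (b), regard $v$ as time. The formula becomes unsatisfiable at rate $NQ^3$. The integral is therefore the expectation of $Q$ just before that moment, on the event that the moment lies in $(0,\eta]$. Proposition 5 bounds this expectation. ∎

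### C. From blocks to 3-clauses

**Lemma 7.** *If $c\le1+\Lambda\varepsilon$ and $\Delta+J^{-4/5}\le\Delta_*$, then*
$$\pi[A(c)\wedge B(\Delta)]\le\pi[A(c)\wedge T(\Delta)]+CJ^{-1/5}.$$

*Proof.* A term destroys all solutions if one of its literals does, so $h\ge1-(1-Q)^s\ge sQ(1-sQ/2)$. This implies
$$h^3\ge s^3Q^3\big(1-\tfrac32sQ\big),$$
the inequality being trivial when its right side is negative. Put
$$\Psi_{t,v}=A(c)\wedge B((1-t)\Delta)\wedge T(t\Delta+v).$$
By (1) and $\Delta<2/3$,
$$\frac{\partial}{\partial t}\pi[\Psi_{t,v}]=\Delta N\,\mathbb E\big[h^3/s^3-Q^3\big]\ge-sN\,\mathbb EQ^4 .$$
Integrate over $t\in[0,1]$ and average over $v\in[0,\eta]$, with $\eta=J^{-4/5}$. Monotonicity and Lemma 6(b) give
$$\pi[A(c)\wedge B(\Delta)\wedge T(\eta)]\le\pi[A(c)\wedge T(\Delta)]+Cs\varepsilon/\eta .$$
By Lemma 6(a), removing $T(\eta)$ from the left side costs at most $C\eta^{1/4}$. Both errors are at most $CJ^{-1/5}$. ∎

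### D. From restricted 3-clauses to restricted blocks

For a set $D$ of literals, a superscript $D$ on a family means that every literal outside $D$ is replaced by TRUE. In particular, $T^D$ retains exactly the 3-clauses whose literals all lie in $D$. The next lemma holds for an arbitrary underlying formula, so it can be applied with $D$ depending on the 2-clauses.

**Lemma 8.** *Let $w=J^{-1/4}$. For every fixed formula $\Psi$, every set $D$ of literals and every $\Delta\le1$,*
$$\pi[\Psi\wedge T^D(\Delta+2w)]\le\pi[\Psi\wedge B^D(\Delta)]+2w .$$

*Proof.* Let $Q_D$ and $h_D$ be the probabilities that a fresh restricted literal or term turns a formula from SAT to UNSAT. Both are nondecreasing as constraints are added, as long as the formula remains satisfiable.

Write $\Phi^{+i}$ for $\Phi$ with $i$ fresh restricted literals added as constraints. Classifying by the first literal of a term that destroys all solutions gives
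$$h_D(\Phi)=\sum_{i=0}^{s-1}\mathbb E\,Q_D(\Phi^{+i}).$$
If $g$ is a product of factors $Q_D$ and $h_D$, monotonicity yields
$$h_D(\Phi)\,g(\Phi)\le\sum_{i=0}^{s-1}\mathbb E\big[Q_D(\Phi^{+i})\,g(\Phi^{+i})\big].$$
Apply this successively with $g=h_D^2$, $g=Q_Dh_D$ and $g=Q_D^2$ to obtain
$$h_D(\Phi)^3\le\sum_{i,j,l=0}^{s-1}\mathbb E\big[Q_D(\Phi^{+(i+j+l)})^3\big].\tag{7}$$

Put $u=w^2=J^{-1/2}$ and $\Delta'=\Delta e^{3u}$, and consider
$$\Phi_t=\Psi\wedge U^D(u\xi)\wedge B^D(t\Delta)\wedge T^D((1-t)\Delta').$$
By (2), the extra literals in (7) can be absorbed into $U^D(u\xi)$ at the cost of a factor $(1+\varepsilon/u)^{3s}\le e^{3u}$. So $\mathbb Eh_D^3\le s^3e^{3u}\,\mathbb EQ_D^3$ on $\Phi_t$, and (1) shows that $\pi[\Phi_t]$ is nondecreasing. With $\Psi'=\Psi\wedge T^D(\Delta')$, we conclude that
$$\pi[\Psi'\wedge U^D(u\xi)]\le\pi[\Psi\wedge B^D(\Delta)].\tag{8}$$

It remains to remove the single literals. Since $\Pr(u\xi>w)=e^{-1/w}\le w$,
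$$\pi[\Psi'\wedge U^D(w)]\le\pi[\Psi'\wedge U^D(u\xi)]+w .\tag{9}$$
We now trade them for 3-clauses, in the spirit of Friedgut's replacement argument [15]. Along $\Psi'\wedge U^D(tw)\wedge T^D((1-t)w)$, the derivative (1) equals $w\,\mathbb E[q^3-q]\ge-w$, where $q=Q_D/\varepsilon$. Hence
$$\pi[\Psi'\wedge T^D(w)]\le\pi[\Psi'\wedge U^D(w)]+w .\tag{10}$$
For large $J$ we have $\Delta'+w\le\Delta+2w$, so (8)–(10) prove the lemma. ∎

### E. Shallow literals do not affect the blocks

**Lemma 9.** *Fix $0<\theta\le1/\Lambda$, and let $c\le1+\Lambda\varepsilon$. Let $D$ be the set of literals of depth at least $d=\lceil\theta/\varepsilon\rceil$ in $A(c)$. Then*
$$\frac{\mathbb E|D|}{2N}\le\frac{C\varepsilon}{\theta},$$
*and, for $\Delta\le1$,*
$$\pi[A(c)\wedge B^D(\Delta)]\le\pi[A(c)\wedge B(\Delta)]+CJ^4\theta .$$

*Proof.* Put $\bar c=1+\Lambda\varepsilon$, so that $\bar c^{\,d}\le e^2$. Each arc occurs at rate at most $\bar c/(2N)$.

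Call a path *strict* if its literals have distinct variables. A *lasso* is a strict path with fewer than $d$ arcs, followed by an arc to a literal on one of its variables. The arcs of a lasso come from distinct clauses. From a given literal, the expected number of strict paths with $j$ arcs is at most $\bar c^{\,j}$. The expected number of lassos is at most
$$\sum_{j<d}\bar c^{\,j}\cdot2(j+1)\frac{\bar c}{2N}\le\frac{\bar c^{\,d}d^2}{N}\le C\theta^2\varepsilon .\tag{11}$$

Let $\rho_j$ be the probability that a given literal starts a strict path with $j$ arcs. Condition on the clauses not involving its variable. In that subformula, let $2NX$ be the number of literals on other variables that start a strict path with $j-1$ arcs. Then $\mathbb EX\le\rho_{j-1}$, and Jensen's inequality gives
$$\rho_j=\mathbb E[1-e^{-cX}]\le1-e^{-\bar c\rho_{j-1}} .$$
Using $1/(1-e^{-x})\ge1/x+1/2$, we get $1/\rho_j\ge1/(\bar c\rho_{j-1})+1/2$. Hence $\rho_d\le2\bar c^{\,d}/d$. Every literal of $D$ starts either a strict path with $d$ arcs or a lasso, which proves the first claim.

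For the second claim, suppose that $\sigma$ solves $A(c)\wedge B^D(\Delta)$ while $A(c)\wedge B(\Delta)$ is unsatisfiable. From each block choose a term whose literals in $D$ are all true under $\sigma$. By (I), the chosen terms contain literals $a,b$ with a walk from $a$ to $\bar b$.

These two literals cannot both lie in $D$, since $\sigma$ would make both true. There is also a walk from $b$ to $\bar a$, so we may assume $a\notin D$. The walk from $a$ then has fewer than $d$ arcs. Consequently, either a literal in some block starts a lasso, or a strict path with fewer than $d$ arcs leads from the literal at one position in the blocks to the negation of the literal at another position.

The number of positions is $3s$ times a Poisson variable of mean at most $2J^3$. Its mean is $O(J^2/\varepsilon)$ and its second moment is $O(J^4/\varepsilon^2)$. The literals at these positions are independent of one another and of $A(c)$. By (11), the probability of the event above is at most
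$$O(J^2/\varepsilon)\,\theta^2\varepsilon+O(J^4/\varepsilon^2)\,\frac{d\,\bar c^{\,d}}{2N}=O(J^4\theta).\qquad∎$$

### F. Proof of Theorem 1

Fix $p<2/5$ and $\delta>0$. Choose $\Delta_*$ strictly between $p/(1-p)$ and $2/3$. Take $\Lambda_0$ from (W) and put $\Lambda=\Lambda_0+1$.

If $M_2\ge N+\Lambda_0N^{2/3}$, then $F^{[R]}$ is satisfiable with probability at most $\delta$. We may therefore assume
$$c:=M_2/N\le1+\Lambda_0\varepsilon,\qquad\Delta:=M_3/N\le p/(1-p)+o(1).$$

Let $\tilde F$ have the same numbers of clauses as $F$, but with all literals independent. Then $F$ is $\tilde F$ conditioned on no clause repeating a variable. That event has probability $e^{-c-3\Delta+o(1)}\ge e^{-4}$, so it is enough to treat $\tilde F$.

Put $w=J^{-1/4}$, $\theta=J^{-5}$ and $d=\lceil\theta/\varepsilon\rceil$. Let $\tilde F_d$ consist of the 2-clauses of $\tilde F$ and its 3-clauses of depth at least $d$. Adding clauses cannot decrease a depth, so it can only enlarge this subformula.

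Poisson fluctuations are of order $\sqrt N\ll wN^{2/3}$. We can thus arrange that, with probability $1-o(1)$,
$$A(c-w\varepsilon)\wedge T(\Delta-w)\ \subseteq\ \tilde F\ \subseteq\ A(c+w\varepsilon)\wedge T(\Delta+w),\tag{12}$$
where negative densities are read as zero. Write $A^-=A(c-w\varepsilon)$, and let $D$ be its set of literals of depth at least $d$. For large $J$,
$$\begin{aligned}
\pi[\tilde F_d]&\le\pi[A^-\wedge T^D(\Delta-w)]+o(1)&&\text{by (12)}\\
&\le\pi[A^-\wedge B^D(\Delta-3w)]+Cw&&\text{by Lemma 8, given }A^-\\
&\le\pi[A^-\wedge B(\Delta-3w)]+Cw&&\text{by Lemma 9}\\
&\le\pi[A^-\wedge T(\Delta-3w)]+CJ^{-1/5}&&\text{by Lemma 7}\\
&\le\pi[A(c+w\varepsilon)\wedge T(\Delta+w)]+CJ^{-1/16}&&\text{by Lemma 6(a)}\\
&\le\pi[\tilde F]+CJ^{-1/16}&&\text{by (12).}
\end{aligned}$$
If $\Delta<3w$, the second inequality is trivial because there are no blocks.

Since $\tilde F_d\subseteq\tilde F$, the difference $\pi[\tilde F_d]-\pi[\tilde F]$ is exactly the probability that $\tilde F$ is UNSAT and $\tilde F_d$ is SAT. Fix $J$ so that this is at most $\delta$.

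Finally we count the deep 3-clauses. Apply Lemma 9 to the upper formula in (12) and use Markov's inequality. The fraction of literals of depth at least $d$ in $\tilde F$ is at most $L\varepsilon$, except with probability $C/(\theta L)+o(1)$. When this holds, the conditional expected number of 3-clauses of depth at least $d$ is at most $M_3(L\varepsilon)^3\le L^3$.

Choose first $L$ and then $R$ large. With probability at least $1-\delta$ there are at most $R$ such clauses, in which case $\tilde F^{[R]}\supseteq\tilde F_d$. The probability in Theorem 1 is therefore at most $2e^4\delta$ for all large $N$ and all $M$. It is nonincreasing in $R$, and $\delta$ was arbitrary. ∎

### G. Comments on the cavity bound

Without blocks and error terms, (6) is a one-sided version of the self-consistency equation
$$f=1-\exp\big(-cf-\tfrac34\Delta f^2\big)$$
for the frozen fraction $f=2Q$. At $c=1$ the right side is $f+(\frac34\Delta-\frac12)f^2+O(f^3)$. The quadratic term changes sign at $\Delta=2/3$, that is, at $p=2/5$.

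A heuristic cavity calculation assumes that the neighbours of a new variable can be satisfied together whenever they can be satisfied separately. We make no such assumption, and none about replica symmetry. Inequality (3) replaces it. The list already ends with a geometric number of pinned literals, with mean of order $N^{1/3}$, so pinning a few neighbours as well increases expectations by a factor of at most $1+O(N^{-1/3})$. This is exactly the accuracy needed in the critical region.

## III. Computational Cost

*Proof of Theorem 2.* Put $R=\lfloor\frac12\log_3N\rfloor$. The algorithm decides $F^{[R]}$ exactly and returns that answer.

1. Find the strongly connected components of the implication graph. If one contains a complementary pair, answer UNSAT. Otherwise the 2-clauses are satisfiable [11].
2. Compute all depths in one pass over the components in reverse topological order. Select the $R$ deepest 3-clauses by bucket sort.
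3. In a second pass, record for each literal which negations of the selected literals it can reach. There are at most $3R$ of these, so each record fits in $O(1)$ words.
4. Try all ways of choosing one literal from each selected clause. Answer SAT if, for some choice, no chosen literal reaches the negation of a chosen literal. Otherwise answer UNSAT.

By (I), this decides $F^{[R]}$. Steps 1–3 take $O(N+M)$ operations, and step 4 takes $O(3^RR^2)=o(N)$. An UNSAT answer is always correct for $F$, since $F^{[R]}$ is a subformula. As $R\to\infty$ with $N$, Theorem 1 shows that the probability of a wrong SAT answer tends to zero uniformly in $M$. ∎

*Proof of Corollary 3.* Choose a constant $R\ge1$ from Theorem 1, and suppose that $F^{[R]}$ is unsatisfiable. If the 2-clauses are already unsatisfiable, some variable has walks from each of its literals to the other, and one split on that variable gives a refutation.

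Otherwise, split on the at most $3R$ variables of the selected 3-clauses. At each leaf, either a selected clause is false or the assigned literals are inconsistent with the 2-clauses. In the latter case unit propagation finds a contradiction, by (I). Thus $H=8^R$ suffices. ∎

*Proof of Proposition 4.* In this proof, let $A(c)$ and $T(\Delta)$ consist of clauses on distinct variables. Equation (1) still holds. If a satisfiable formula has $b$ frozen variables, a fresh 2-clause or 3-clause destroys all solutions with probability
$$k_2=\frac{b(b-1)}{4N(N-1)}\qquad\text{or}\qquad k_3=k_2\,\frac{b-2}{2(N-2)} .$$
Fix $0<\gamma\le1$. Considering separately the cases $b\ge2\gamma\varepsilon N+2$ and $b<2\gamma\varepsilon N+2$ shows that $\gamma\varepsilon k_2\le k_3+2\gamma^3\varepsilon^3$ for large $N$. Take $\Delta=p/2$. Interpolating by (1),
$$\pi[A(c)\wedge T(\Delta)]\le\pi[A(c+\gamma\Delta\varepsilon)]+2\gamma^3\Delta .$$

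By (W), there is a $\Lambda\ge1$ such that $\pi[A(c)]$ falls by at least $1/2$ as $c$ goes from $1-\Lambda\varepsilon$ to $1+\Lambda\varepsilon$. Cover this interval by at most $3\Lambda/(\gamma\Delta)$ steps of length $\gamma\Delta\varepsilon$. On one step the probability falls by at least $\gamma\Delta/(6\Lambda)$. Let $c$ be its left endpoint. With $\gamma^2=1/(24\Lambda)$, we obtain
$$\pi[A(c)]-\pi[A(c)\wedge T(\Delta)]\ge\frac{\gamma\Delta}{12\Lambda}.$$

The left side is the probability that the 2-clauses are SAT and the whole formula is UNSAT. Conditioning on the Poisson counts gives the same bound, up to $o(1)$, for some fixed counts $M_2=(1+o(1))N$ and $M_3=(p/2+o(1))N$. Choose $M$ with $M-\lfloor pM\rfloor=M_2$. Then $\lfloor pM\rfloor\ge M_3$, and adding 3-clauses preserves the event. ∎

These results establish linear typical cost at the transition, as proposed in [2], for the decision problem with $p<2/5$. They leave three questions open. The algorithm does not construct a solution when it answers SAT, and we do not know a polynomial-time method that does so throughout the critical region. The cavity bound gives nothing at $p=2/5$, so the range between $2/5$ and the onset of the exponential lower bounds is not covered. Finally, we have not analysed the particular search programs used in the experiments, and our error bounds converge too slowly to be compared with their data.

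The proof does identify a mechanism linking cost to the nature of the transition. A random 3-clause destroys the last solutions only when all three of its variables lie in the backbone. When the backbone fraction is of order $N^{-1/3}$, only a bounded number of the 3-clauses are expected to do so. The interpolation shows that the remaining 3-clauses are also harmless collectively, and depth in the implication graph identifies which ones to keep.
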